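\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\def\ra{\rangle}
\def\la{\langle}
\def\ve{\varepsilon}
\def\R{\mathbb{R}}
\def\ox{\bar{x}}
\def\h{\hfill$\triangle$\medskip}
\def\cL{\mathcal{L}}
\def\cV{\mathcal{V}}
\def\cS{\mathcal{S}}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Example}[Theorem]{Example}

\begin{document}
\begin{center}
{\bf THE SMALLEST INTERSECTING BALL PROBLEM\\ WITHOUT CONVEXITY:\\
EXISTENCE AND UNIQUENESS IN GENERAL POSITION}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract:} Mordukhovich, Nam and Villalobos proved that
finitely many closed strictly convex subsets of a Hilbert space, with no common
point and not all unbounded, have a unique smallest intersecting ball. We show
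that convexity can be dropped altogether for sets in general position. For
arbitrary closed target and constraint sets, one of them bounded, the problem is
well posed for generic similar copies of the targets whenever the optimal radius
is positive. We determine the Banach spaces and balls for which the same is true
of generic affine copies. In separable spaces with a strictly convex ball,
uniqueness fails only on a set of positions of codimension one. For convex sets
we give a necessary and sufficient condition for uniqueness under all
translations. In $\R^d$, with a strictly convex ball, this condition holds for
almost every orientation of the targets.

\medskip\noindent{\bf Key words.} smallest intersecting ball problem,
well-posedness, general position, Fr\'echet subgradient}

\section{Introduction and Problem Formulation}

Consider a real Banach space $X\ne\{0\}$ and a closed bounded convex set
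$F\subset X$ with $0\in\operatorname{int}F$. The sets $x+tF$, $t\ge0$, play the
role of balls. The Minkowski function $\rho(z)=\inf\{t\ge0: z\in tF\}$ is
sublinear and Lipschitz, and $\{\rho\le t\}=tF$.

Let a \emph{constraint set} $\Omega$ and \emph{target sets}
$\Omega_1,\ldots,\Omega_n$ be given, all nonempty and closed. The \emph{smallest
intersecting ball problem} asks for a ball of least radius that is centered in
$\Omega$ and meets every target. Its \emph{optimal radius} is
\begin{equation}\label{SIB}
r=\inf_{x\in\Omega}T(x),\qquad\mbox{where}\quad
T(x)=\max_{1\le i\le n}\ \inf_{\omega\in\Omega_i}\rho(\omega-x).
\end{equation}
A \emph{solution} is a point $\ox\in\Omega$ such that $\ox+rF$ meets every
$\Omega_i$. We call the problem \emph{well posed} if it has a solution to which
every minimizing sequence in (\ref{SIB}) converges in norm. That solution is then
unique. If $r=0$, the solutions are just the common points of the given sets, so
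we concentrate on $r>0$. A set is \emph{strictly convex} if the open segment
between any two of its distinct points lies in its interior.

For points in the plane the problem is due to Sylvester \cite{syl}, and convex
targets were studied by Nam, An and Salinas \cite{nas}. Mordukhovich, Nam and
Villalobos \cite[Theorem~3.1]{mnv} proved that a solution exists if $X$ is
reflexive, all the sets are weakly closed, and one of them is bounded. They
obtained uniqueness \cite[Theorem~3.4]{mnv} when, in addition, $F$ is the unit
ball of a Hilbert space, $\Omega$ is convex, every target is strictly convex, and
the sets have no common point. Nam and Hoang \cite[Theorem~3.5]{nh} extended
uniqueness to all strictly convex $F$, still for strictly convex targets.
Gonz\'alez Merino, Jahn and Richter \cite{gjr} characterized the
finite-dimensional $F$ for which smallest enclosing balls are unique. Recently,
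Hieu and Cuong \cite{hc} described the solution set for convex targets through
the dual vectors at a known solution.

Our aim is to remove the convexity and weak closedness assumptions. Since the
conclusions then fail for some configurations, we keep the shapes of the targets
and ask for which positions they hold. In the setting of \cite[Theorem~3.4]{mnv}
the answer is the following.

\medskip
\emph{Let $F$ be the unit ball of a Hilbert space, and let
$\Omega,\Omega_1,\ldots,\Omega_n$ be any nonempty closed sets, one of them
bounded. Among the $n$-tuples of similarities $(g_i)$ for which the targets
$g_i\Omega_i$ have positive optimal radius, those giving a well posed problem
form a residual set. If the space is separable, those giving more than one
solution lie locally on countably many Lipschitz hypersurfaces.}
\medskip

For a single one-point target this is the nearest point problem. There the
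generic results are due to Stechkin \cite{ste}, Lau \cite{lau} and Konyagin
\cite{kon} (see \cite{dm,iva} for nonsymmetric $F$), and the covering by
hypersurfaces is due to Zaj\'\i\v cek \cite{zaj}. Those theorems use only
translations, which are not enough for two targets, either for existence or for
uniqueness. Li and Myjak \cite{lm} proved generic well-posedness for closest
pairs of two sets in the Hausdorff metric, where the shapes of the sets are
allowed to change.

In Section~2 we prove the statement above as a case of Theorems~\ref{existence}
and~\ref{uniqueness}. These cover Banach spaces under conditions on $F$ that are
also necessary. Section~3 concerns convex sets. Theorem~\ref{criterion} is an
exact criterion which contains the uniqueness theorems of \cite{mnv,nh} for
intersecting balls. Theorem~\ref{rotation} shows that in $\R^d$, for almost every
orientation of the targets, convexity can replace strict convexity for all sizes
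and locations at once. Each section ends with examples showing the limits of its
results.

\section{The Smallest Intersecting Ball Problem for Closed Sets}

We first study the optimal radius as a function of the position of the targets.
We then prove generic existence and uniqueness in Theorem~\ref{existence}, and
bound the set of nonuniqueness in Theorem~\ref{uniqueness}. A continuous affine
map $V(y)=Hy+b$ is identified with the pair $(H,b)$ and has norm $\|H\|+\|b\|$.
Tuples carry the maximum norm. The following assumptions are in force in this
section.

\medskip
\emph{$X$, $F$, $\Omega$ and $\Omega_i$ are as in Section~1. The group $G$ and the
operator space $\cL$ are given by one of the following:}
\begin{itemize}
\item \emph{$G={\rm Aff}$ consists of all continuous affine bijections of $X$, and
$\cL$ of all bounded operators.}
\item \emph{$X$ is a Hilbert space, $G={\rm Sim}$ consists of the maps
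$y\mapsto\lambda Qy+a$ with $\lambda>0$ and $Q$ orthogonal, and
$\cL=\{\alpha I+H:\alpha\in\R,\ H^*=-H\}$.}
\item \emph{$X$ is a Hilbert space, $G={\rm Iso}$ consists of the similarities
with $\lambda=1$, and $\cL=\{H:H^*=-H\}$.}
\end{itemize}

A \emph{position} is an element $g=(g_1,\ldots,g_n)$ of $G^n$. The \emph{problem
at $g$} has constraint set $\Omega$ and targets $g_i\Omega_i$. We denote its
optimal radius by $v(g)$ and put
\[
P=\{g\in G^n: v(g)>0\}.
\]
The group ${\rm Aff}$ is open in a Banach space, and the other two groups are
closed in ${\rm Aff}$. Hence $G^n$ is completely metrizable.

Put $\cV=\cL\times X$. For a base position $\bar g$ and $p=(p_i)\in\cV^n$, where
$p_i=(L_i,a_i)$ and $\|L_i\|<1/4$, define the position $g^p$ by
\begin{equation}\label{chart}
g_i^p(\omega)=e^{L_i}\bar g_i(\omega)+a_i .
\end{equation}
These exponential coordinates cover a neighborhood of $\bar g$. Let $\mathcal K$
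be the norm closure of the finite rank operators, and put
$\cL_0=\cL\cap(\R I+\mathcal K)$ and $\cV_0=\cL_0\times X$.

\begin{Lemma}\label{fields}
{\bf (i)} Let $w,y\in X$ with $w\ne0$. If $G={\rm Iso}$, assume also that
$y\perp w$. Then some $H\in\cL_0$ satisfies $Hw=y$ and $\|H\|\le3\|y\|/\|w\|$.\\[1ex]
{\bf (ii)} For each $p_i$ there is a continuous linear automorphism $J_{p_i}$ of
$\cV$, mapping $\cV_0$ onto itself, such that
\[
g_i^{p+h}=g_i^p+(J_{p_i}h_i)\circ g_i^p+o(\|h_i\|)\quad\mbox{as }h\to0\mbox{ in }\cV^n.
\]
{\bf (iii)} If $X$ is separable, there is a countable set $D\subset\cV$ such that,
for every $p_i$, each $V\in\cV$ is the pointwise limit of a sequence in
$J_{p_i}(D)$.
\end{Lemma}
{\bf Proof: }(i) We may assume $\|w\|=1$. For $G={\rm Aff}$ take $H=f(\cdot)y$,
where $f\in X^*$ and $\|f\|=f(w)=1$. In the other cases write $y=\alpha w+y'$ with
$y'\perp w$, and take $H=\alpha I+\la\cdot,w\ra y'-\la\cdot,y'\ra w$.

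(ii) Let $p_i=(L,a)$. The derivative of the exponential is given by
\[
e^{L+H}=e^L+\Gamma(H)e^L+o(\|H\|),\qquad
\Gamma(H)=\int_0^1e^{sL}He^{-sL}\,ds=\sum_{k\ge0}\frac{({\rm ad}\,L)^kH}{(k+1)!},
\]
where $({\rm ad}\,L)H=LH-HL$. The closed spaces $\cL$ and $\cL_0$ are invariant
under ${\rm ad}\,L$, and $\|\Gamma-{\rm id}\|\le e^{1/2}-1<1$. So $\Gamma$ is an
automorphism of both. Take $J_{p_i}(H,b)=(\Gamma(H),\,b-\Gamma(H)a)$.

(iii) Evaluation on a dense sequence embeds the unit ball of $\cL$, with the
topology of pointwise convergence, in the separable metrizable space
$X^{\mathbb N}$. Hence there is a countable $D\subset\cV$ such that every
$h\in\cV$ is the pointwise limit of a bounded sequence $(h^k)$ in $D$. By
dominated convergence in the integral defining $\Gamma$, we have
$J_{p_i}h^k\to J_{p_i}h$ pointwise. Apply this to $h=J_{p_i}^{-1}V$. \h

A \emph{configuration} is a tuple
$c=(x,\omega_1,\ldots,\omega_n)\in\Omega\times\Omega_1\times\cdots\times\Omega_n$.
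Define
\[
\Phi(g,c)=\max_i\rho(g_i\omega_i-x),\qquad
\cS(g,\delta)=\{c:\Phi(g,c)<v(g)+\delta\}.
\]
Note that $v(g)=\inf_c\Phi(g,c)$.

\begin{Proposition}\label{lipschitz}
Suppose that one of $\Omega,\Omega_1,\ldots,\Omega_n$ is bounded, and let
$\bar g\in G^n$. On some neighborhood of $\bar g$ the sets $\cS(g,1)$ are
uniformly bounded and $v$ is Lipschitz. Moreover, if $0<\delta\le1$, then
$\cS(g,\delta/2)\subset\cS(\bar g,\delta)$ for all $g$ close enough to $\bar g$.
\end{Proposition}
{\bf Proof: }Choose a neighborhood $W$ of $\bar g$ on which $\|g_i\|$ and
$\|g_i^{-1}\|$ are bounded. Testing with one fixed configuration shows that $v$ is
bounded on $W$. As $F$ is bounded, the vectors $g_i\omega_i-x$ are bounded
uniformly over $g\in W$ and $c\in\cS(g,1)$. One component of $c$ ranges over a
bounded set. This bounds $x$, and then every $\omega_i$. Thus all these
configurations lie in one bounded set $C$ of configurations. The functions
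$\Phi(\cdot,c)$, $c\in C$, have a common Lipschitz constant $\Lambda$, and $v$ is
their infimum on $W$. So $v$ is $\Lambda$-Lipschitz on $W$, and the inclusion
holds when $g\in W$ and $2\Lambda\|g-\bar g\|\le\delta/2$. \h

Existence will be governed by the following condition, which says that every
nonzero functional strongly exposes $F$.

\medskip\noindent
{\bf (E)} \emph{For each $f\in X^*\setminus\{0\}$ there is $e(f)\in F$ such that
$b_k\to e(f)$ whenever $b_k\in F$ and $f(b_k)\to\sup_Ff$.}
\medskip

For unit balls this condition goes back to Fan and Glicksberg \cite{fg}. It holds
for the unit ball of every uniformly convex space, in particular of every Hilbert
space. In finite dimensions it means that $F$ is strictly convex.

A continuous linear functional $\xi$ is a \emph{Fr\'echet subgradient} of a
function $u$ at $p$, written $\xi\in\widehat\partial u(p)$, if
$u(p+h)\ge u(p)+\xi(h)-o(\|h\|)$. Borwein and Fitzpatrick \cite{bf} used
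subgradients of a distance function to produce nearest points. In our problem
their idea controls only the difference between a contact point and the center.
The next proposition shows that varying the linear part of the position also
controls the contact point itself.

\begin{Proposition}\label{subgradient}
Let $G$ be ${\rm Aff}$ or ${\rm Sim}$. Suppose that {\rm (E)} holds and that one of
$\Omega,\Omega_1,\ldots,\Omega_n$ is bounded. Regard $u(p)=v(g^p)$ as a function
of $p\in\cV_0^n$, and assume that $r=u(p)>0$ and
$\xi=(\xi_1,\ldots,\xi_n)\in\widehat\partial u(p)$. Then $\xi\ne0$. For each $j$
with $\xi_j\ne0$ there are points $\ox,\bar y$, determined by $r$, $p_j$ and
$\xi_j$ alone, such that
\[
x^k\to\ox\quad\mbox{and}\quad g_j^p\omega_j^k\to\bar y
\]
for every sequence of configurations $c^k=(x^k,\omega_1^k,\ldots,\omega_n^k)$ with
$\Phi(g^p,c^k)\to r$.
\end{Proposition}
{\bf Proof: }Fix such a sequence. It is bounded by Proposition~\ref{lipschitz}. Put
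\[
r_k=\Phi(g^p,c^k),\quad y_i^k=g_i^p\omega_i^k,\quad z_i^k=y_i^k-x^k,\quad
\eta_i=\xi_i\circ J_{p_i}^{-1},\quad f_i=\eta_i(0,\cdot)\in X^*.
\]
Let $\ve>0$, and let $V$ range over a given bounded subset of $\cV_0^n$. Apply the
subgradient inequality to $h_i=sJ_{p_i}^{-1}V_i$, and use
$u(p+h)\le\Phi(g^{p+h},c^k)$ together with Lemma~\ref{fields}(ii). The error terms
are $o(s)$ uniformly in $V$ and $k$. Hence there is $s\in(0,1)$, independent of
$V$ and $k$, such that
\begin{equation}\label{test}
\sum_i\eta_i(V_i)\le\frac{\max_i\rho\big(z_i^k+sV_i(y_i^k)\big)-r}{s}+\ve .
\end{equation}
We make three choices of $V$, each bounded uniformly in $k$. Each time we let
$k\to\infty$ first and $\ve\to0$ afterwards.

First take the constant maps $V_i=-z_i^k$. The maximum in (\ref{test}) equals
$(1-s)r_k$. If $\xi=0$, we obtain $0\le-r$, which is false. Thus $\xi\ne0$.

Now let $\xi_j\ne0$. Take $V_j(y)=H(y-y_j^k)$ with $H\in\cL_0$, $\|H\|\le1$, and
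$V_i=0$ for $i\ne j$. The maximum equals $r_k$. Using both $H$ and $-H$, we get
\begin{equation}\label{moment}
\sup_{H\in\cL_0,\ \|H\|\le1}\big|\eta_j(H,0)-f_j(Hy_j^k)\big|\to0 .
\end{equation}
If $f_j=0$, this gives $\eta_j=0$ and so $\xi_j=0$. Therefore $f_j\ne0$. By
Lemma~\ref{fields}(i),
\[
\sup_{H\in\cL_0,\ \|H\|\le1}f_j(Hw)\ge\tfrac13\|f_j\|\,\|w\|\quad\mbox{for all }w\in X.
\]
With (\ref{moment}), this shows that $(y_j^k)$ is a Cauchy sequence. It also shows
that the limit $\bar y$ is the only point satisfying $\eta_j(H,0)=f_j(H\bar y)$ for
all $H\in\cL_0$.

Finally take the constant map $V_j=re(f_j)-z_j^k$, and $V_i=0$ for $i\ne j$. By
convexity of $\rho$ the maximum is at most $r_k$. Hence
$\liminf_kf_j(z_j^k)\ge r\sup_Ff_j$. Since $z_j^k/r_k\in F$, condition (E) yields
$z_j^k\to re(f_j)$. Thus $x^k\to\ox:=\bar y-re(f_j)$. Both limits have been
expressed through $r$ and $\eta_j$. \h

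This proposition does not yet give a solution. If $\xi_i=0$, the $i$th target may
be at distance exactly $r$ from $\ox$ without meeting $\ox+rF$. To handle such
targets we use two known facts on Asplund spaces. This class contains the
reflexive spaces and is stable under closed subspaces and finite products.

\medskip\noindent
{\bf (F1)} The injective tensor product of two Asplund spaces is Asplund
\cite[Theorem~1.9]{rs}. In particular, $\mathcal K$ is Asplund if $X$ is
reflexive.\\[1ex]
{\bf (F2)} Let $u$ be Lipschitz on an open ball $B$ of an Asplund space. Then
$\widehat\partial u$ is nonempty on a dense subset of $B$, and for $p,q\in B$,
\[
u(q)-u(p)\le\sup\{\xi(q-p):\xi\in\widehat\partial u(p'),\ p'\in B\};
\]
see \cite[Corollary~2.29 and Theorem~3.49]{mor}.

\begin{Theorem}\label{existence}
Let $G$ be ${\rm Aff}$ or ${\rm Sim}$. The following are equivalent:\\[1ex]
{\bf (i)} $F$ satisfies {\rm (E)}.\\[1ex]
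{\bf (ii)} For every $n$ and all nonempty closed sets
$\Omega,\Omega_1,\ldots,\Omega_n$, at least one of them bounded, the problem at $g$
is well posed for all $g$ in a dense $G_\delta$ subset of the open set $P$.
\end{Theorem}
{\bf Proof: }Assume (i). Every functional attains its supremum on $F$, so $F$ is
weakly compact by James' theorem. Hence $X$ is reflexive, and $\cV_0^n$ is Asplund
by (F1).

For $1\le i\le n$ and $\ve>0$, let $O_{i,\ve}$ consist of those $g\in P$ for which
there is $\delta\in(0,1]$ such that the $x$-components of the members of
$\cS(g,\delta)$ form a set of diameter at most $\ve$, and at least one of the
following holds:
\begin{itemize}
\item[(a)] their $\omega_i$-components also form a set of diameter at most $\ve$;
\item[(b)] some $\omega\in\Omega_i$ satisfies $\rho(g_i\omega-x)\le v(g)-\delta$ for
all these $x$-components.
\end{itemize}
By Proposition~\ref{lipschitz}, $P$ is open, and if $\delta$ works for $g$, then
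$\delta/2$ works for all nearby positions. So $O_{i,\ve}$ is open.

We claim that $O_{i,\ve}$ is dense in $P$. Take $\bar g\in P$ as the base position
in (\ref{chart}). Let $B$ be an arbitrarily small open ball about $0$ in $\cV_0^n$
on which $u(p)=v(g^p)$ is positive and Lipschitz. It suffices to find $q\in B$ with
$g^q\in O_{i,\ve}$.

\emph{Case 1: there are $q\in B$ and $\xi\in\widehat\partial u(q)$ with
$\xi_i\ne0$.} By Proposition~\ref{subgradient}, the $x$-components and the
$\omega_i$-components of $\cS(g^q,\delta)$ shrink to single points as
$\delta\to0$. Thus $g^q\in O_{i,\ve}$ by (a).

\emph{Case 2: $\xi_i=0$ for every subgradient at every point of $B$.} By (F2), the
function $u$ does not depend on its $i$th argument on $B$, and we can choose
$p\in B$ and $\xi\in\widehat\partial u(p)$. Put $r=u(p)$.
Proposition~\ref{subgradient} supplies an index $j$ with $\xi_j\ne0$, necessarily
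different from $i$, and a point $\ox$. Choose configurations with
$\Phi(g^p,c^k)\to r$. The vectors $z^k=g_i^p\omega_i^k-\ox$ are bounded, and
$\limsup_k\rho(z^k)\le r$. Take $s\in(0,1)$ so small that, for every $k$, replacing
$a_i$ by $a_i-sz^k$ in $p$ gives a point of $B$. Then fix $k$ with
$(1-s)\rho(z^k)<r$, and call the corresponding point $q$.

We have $u(q+h)=u(p+h)$ for small $h$. Therefore $u(q)=r$ and
$\xi\in\widehat\partial u(q)$. Since $q_j=p_j$, Proposition~\ref{subgradient}
shows that the $x$-components of $\cS(g^q,\delta)$ shrink to the \emph{same} point
$\ox$ as $\delta\to0$. Moreover,
\[
\rho(g_i^q\omega_i^k-\ox)=(1-s)\rho(z^k)<r .
\]
Hence (b) holds with $\omega=\omega_i^k$ for small $\delta$, and
$g^q\in O_{i,\ve}$. This proves the claim.

By Baire's theorem, $\bigcap_{i,m}O_{i,1/m}$ is a dense $G_\delta$ subset of $P$.
Let $g$ belong to it. Any minimizing sequence $(x^k)$ for the problem at $g$ can be
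completed to configurations with $\Phi(g,c^k)\to v(g)$. These eventually lie in
each $\cS(g,\delta)$, so $(x^k)$ is a Cauchy sequence. Its limit $\ox\in\Omega$ is
the same for all minimizing sequences, since any two can be interlaced. Fix $i$.
If (b) holds for some $m$, the point $g_i\omega$ lies in $\ox+v(g)F$. Otherwise (a)
holds for every $m$. Then $(\omega_i^k)$ converges to some $\omega\in\Omega_i$, and
again $g_i\omega\in\ox+v(g)F$. Thus $\ox$ is a solution, and (ii) follows.

Conversely, assume (ii). Let $f\in X^*\setminus\{0\}$ and $\sigma=\sup_Ff>0$. Take
\begin{equation}\label{halfspace}
n=1,\qquad\Omega=\{x:f(x)\le0\},\qquad\Omega_1=\{0\},
\end{equation}
and write $a=g(0)$. For $x\in\Omega$ we have $f(a)\le f(a-x)\le\sigma\rho(a-x)$. So
$v(g)\ge f(a)/\sigma$, and $P=\{g:f(a)>0\}\ne\emptyset$. Choose $g\in P$ at which
the problem is well posed, with solution $\ox$. Suppose that $b_k\in F$ and
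$f(b_k)\to\sigma$. For large $k$ the points $x^k=a-f(a)b_k/f(b_k)$ lie in $\Omega$
and satisfy $\rho(a-x^k)\le f(a)/f(b_k)$. They therefore form a minimizing
sequence. It follows that $b_k\to\sigma(a-\ox)/f(a)$, which proves (E). \h

For uniqueness the exceptional set is much smaller, and neither reflexivity nor
boundedness is needed. A \emph{Lipschitz hypersurface} in a Banach space $Z$ is a
set $\{y+\varphi(y)h:y\in\ker\psi\}$, where $\psi\in Z^*$, $\psi(h)=1$, and
$\varphi:\ker\psi\to\R$ is Lipschitz. We call $N\subset G^n$ \emph{sparse} if, for
every base position, the set $\{p:g^p\in N\}$ is covered by countably many
Lipschitz hypersurfaces of $\cV^n$. In finite dimensions a sparse set has
Hausdorff dimension at most $\dim G^n-1$, and so it has Haar measure zero.

We need the following form of a standard cone argument; compare \cite{zaj}.

\begin{Lemma}\label{ridge}
Let $u$ be a real function on an open subset $U$ of a Banach space $Z$, and let
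$h\in Z$. Let $N_h$ be the set of $p\in U$ for which there is an integer $k\ge1$
such that
\begin{equation}\label{descent}
p\pm th'\in U\ \mbox{ and }\ u(p\pm th')<u(p)\quad\mbox{whenever }0<t<1/k,\ \|h'-h\|<1/k,
\end{equation}
for both signs. Then $N_h$ is covered by countably many Lipschitz hypersurfaces.
\end{Lemma}
{\bf Proof: }Since $N_0$ is empty, assume $h\ne0$. Choose $\psi\in Z^*$ with
$\psi(h)=1$, and put $\pi(p)=p-\psi(p)h$. For integers $k\ge1$ and $l$, consider
the points that satisfy (\ref{descent}) and $l/k\le\psi(p)<(l+1)/k$. Let $p,q$ be
two of them, with $t=\psi(q-p)\ge0$. If $k\|\pi(q-p)\|<t$, then $q=p+th'$ with $t$
and $h'$ as in (\ref{descent}). This gives both $u(q)<u(p)$ and $u(p)<u(q)$. Hence
$|\psi(q-p)|\le k\|\pi(q-p)\|$. The points considered thus form the graph of a
Lipschitz function on a subset of $\ker\psi$, and this function has a Lipschitz
extension to $\ker\psi$. \h

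\begin{Theorem}\label{uniqueness}
Let $X$ be separable.\\[1ex]
{\bf (i)} Let $G$ be ${\rm Aff}$ or ${\rm Sim}$, and let $F$ be strictly convex. Then
the positions $g\in P$ with more than one solution form a sparse set.\\[1ex]
{\bf (ii)} Let $G={\rm Iso}$, and let $F$ be the unit ball. For all $g\in P$ outside
a sparse set, the smallest intersecting balls are pairwise disjoint. If the
targets are convex, while $\Omega$ remains arbitrary, then the positions $g\in P$
with more than one solution form a sparse set.
\end{Theorem}
{\bf Proof: }Fix a base position and put $u(p)=v(g^p)$, now for $p\in\cV^n$.
Suppose that the problem at $g^p$ has radius $r>0$ and two solutions $x\ne x'$. In
case (ii), suppose also that $\|x'-x\|\le2r$ or that the targets are convex. By
Lemma~\ref{ridge} it is enough to show that $p\in N_h$ for some $h\in D^n$, where
$D$ is the countable set of Lemma~\ref{fields}(iii).

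Put $w=x'-x$. Choose points $y_i=x+z_i$ and $y_i'=x'+z_i'$ of $g_i^p\Omega_i$ with
$z_i,z_i'\in rF$. For $z\in rF$ define the open set
\[
K(z)=\{b\in X:\rho(z+tb)<r\mbox{ for some }t>0\}.
\]
If $b\in K(z)$, continuity and convexity of $\rho$ give
\begin{equation}\label{cone}
\rho(z+tb')<r\quad\mbox{whenever }t>0\mbox{ and both $t$ and $\|b'-b\|$ are small enough}.
\end{equation}
For each $i$ we will find $V_i\in\cV$ such that
\begin{equation}\label{split}
V_i(y_i)\in K(z_i)\quad\mbox{and}\quad-V_i(y_i')\in K(z_i').
\end{equation}
If $z_i\ne z_i'$, the constant map $V_i=z_i'-z_i$ works, because strict convexity
gives $\rho((z_i+z_i')/2)<r$. So suppose that $z_i=z_i'=z$. Then $y_i'-y_i=w$.

In case (i), Lemma~\ref{fields}(i) gives $H\in\cL$ with $Hw=2z$. The map
$V_i(y)=H(y-y_i)-z$ satisfies $V_i(y_i)=-V_i(y_i')=-z\in K(z)$.

In case (ii), let $\tilde z$ be the component of $z$ orthogonal to $w$. Choose
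$H\in\cL$ with $Hw=2\tilde z$, and put $V_i(y)=H(y-y_i)-\tilde z$. Then
$V_i(y_i)=-V_i(y_i')=-\tilde z$, so (\ref{split}) holds if $\|z-\tilde z\|<r$. The
remaining possibility is that $\|z\|=r$ and $w=\lambda z$ for some $\lambda\ne0$.
Suppose that $\lambda>0$, and note that $y_i=x'+(1-\lambda)z$. If $\lambda\le2$, we
may replace $y_i'$ by $y_i$. If $\lambda>2$, the target is convex by assumption. It
then contains $x'\in[y_i,y_i']$, and we may replace $y_i'$ by $x'$. Either
replacement makes $z_i\ne z_i'$, a case already treated. For $\lambda<0$ we replace
$y_i$ in the same way.

The conditions (\ref{split}) are open and involve the values of $V_i$ at only two
points. By Lemma~\ref{fields}(iii) we may therefore take $V_i=J_{p_i}h_i$ with
$h\in D^n$. Write $y_i=g_i^p\omega_i$ and $y_i'=g_i^p\omega_i'$. By
Lemma~\ref{fields}(ii), as $t\downarrow0$ and $h'\to h$,
\begin{align*}
g_i^{p+th'}\omega_i-x&=z_i+t\big(V_i(y_i)+o(1)\big),\\
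g_i^{p-th'}\omega_i'-x'&=z_i'+t\big(-V_i(y_i')+o(1)\big).
\end{align*}
In view of (\ref{cone}), the center $x$ shows that $u(p+th')<r$, and the center
$x'$ shows that $u(p-th')<r$. Thus $p\in N_h$. \h

We close the section by showing that translations alone do not suffice, that
neither rotations nor dilations can be omitted from ${\rm Sim}$, and that
codimension one is optimal. In the first two examples $\Omega=X$ and $F$ is the
unit ball, so the solutions are the midpoints of closest pairs of the two targets.

\begin{Example}{\rm Let $X=\ell_2$, with orthonormal basis $e_0,e_1,\ldots$, and take
the closed bounded sets
\[
\Omega_1=\{10e_k:k\ge1\},\qquad\Omega_2=\{10e_k+(2+1/k)e_0:k\ge1\}.
\]
Translate them by $a_1$ and $a_2$, where $a=a_2-a_1$ satisfies $\|a\|<1$. Points
with different indices are more than $13$ apart. Points with the same index $k$ are
at distance $\|a+(2+1/k)e_0\|\in(1,4)$, which decreases strictly in $k$. So there
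is no solution for an open set of translations.}
\end{Example}

\begin{Example}{\rm Let $X$ be the Euclidean plane. The targets $[-2,2]\times\{1\}$
and $[-2,2]\times\{-1\}$ have a segment of solutions, and this persists under all
small translations and dilations.

Next let $\Omega_1=\{y:\|y\|\in\{1,11\}\}$ and $\Omega_2=\{y:\|y\|\in\{3,13\}\}$.
Apply rigid motions with $\delta=\|g_1(0)-g_2(0)\|<1$. The distance between the
targets is $2-\delta$. It is attained both by the two inner circles and by the two
outer circles. So uniqueness fails on a nonempty open subset of ${\rm Iso}^2$.}
\end{Example}

\begin{Example}{\rm In Euclidean space, let $F$ be the unit ball, let $\Omega$ consist
of two points, and let $\Omega_1=\{0\}$. There are two solutions exactly when $g(0)$
lies on the bisector of the two points. These positions form a hypersurface.

Now let $F$ be any ball that is not strictly convex. Some $f\ne0$ attains its
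maximum over $F$ at two different points $b$. For the data (\ref{halfspace}), each
of them gives a solution $a-f(a)b/\sigma$ at every $g\in P$. Thus strict convexity
of $F$ is necessary in Theorem~\ref{uniqueness}(i).}
\end{Example}

\section{The Smallest Intersecting Ball Problem for Convex Sets}

We now look for uniqueness that holds for every size and location of the targets.
The assumptions for this section are as follows.

\medskip
\emph{$X$ is a normed space, $F$ is as in Section~1, and the sets $\Omega_0=\Omega$,
$\Omega_1,\ldots,\Omega_n$ are nonempty, closed and convex. We put $K_0=\Omega$ and
$K_i=\Omega_i-F$ for $i=1,\ldots,n$.}
\medskip

For a convex set $K$ and $f\in X^*$, let $K^f$ be the possibly empty set of
maximizers of $f$ over $K$. In particular, $K^0=K$. For $w\ne0$, we say that $K$ is
\emph{flat at $(w,f)$} if $K^f$ contains a nondegenerate segment parallel to $w$.
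The criterion below rests on separation, like the description of solution sets in
\cite{hc}. For enclosing balls, compare \cite{gjr}.

\begin{Theorem}\label{criterion}
The following are equivalent:\\[1ex]
{\bf (i)} For some $a_i\in X$, the problem with targets $\Omega_i+a_i$ has positive
optimal radius and more than one solution.\\[1ex]
{\bf (ii)} The same is true for some targets $\lambda_i\Omega_i+a_i$ with
$\lambda_i>0$.\\[1ex]
{\bf (iii)} There are $w\ne0$ and $f_0,\ldots,f_n\in X^*$, not all zero, such that
$f_0+\cdots+f_n=0$ and $K_i$ is flat at $(w,f_i)$ for $i=0,\ldots,n$.
\end{Theorem}
{\bf Proof: }Clearly (i) implies (ii). Assume (ii), with radius $r$ and solutions
$x\ne x'$. Put $C_0=\Omega$ and $C_i=\lambda_i\Omega_i+a_i-rF$ for $i\ge1$. The open
convex set $U_i=\lambda_i\Omega_i+a_i-r\operatorname{int}F$ is dense in $C_i$. By the
minimality of $r$, the product $U_1\times\cdots\times U_n$ misses
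$\{(y,\ldots,y):y\in\Omega\}$. Separation gives $(f_1,\ldots,f_n)\ne0$ such that,
with $f_0=-f_1-\cdots-f_n$,
\[
\sum_{i=0}^n\sup_{C_i}f_i\le0 .
\]
Both $x$ and $x'$ lie in every $C_i$, and $\sum_{i=0}^nf_i=0$. Hence both lie in every
$C_i^{f_i}$. So $C_i$ is flat at $(w,f_i)$ for $w=x'-x$. For $i\ge1$ we have
\[
C_i^{f_i}=\lambda_i\Omega_i^{f_i}+a_i+r(-F)^{f_i},\qquad
K_i^{f_i}=\Omega_i^{f_i}+(-F)^{f_i}.
\]
The affine hulls of these two nonempty convex sets are translates of each other. A
convex set contains a nondegenerate segment parallel to $w$ exactly when its affine
hull does. This proves (iii).

Assume (iii). After shortening $w$, choose $k_i$ with $k_i,k_i+w\in K_i^{f_i}$ for
$i=0,\ldots,n$, and put $a_i=k_0-k_i$. The points $k_0$ and $k_0+w$ lie in $\Omega$
and in every $K_i+a_i$. So they are centers of intersecting balls of radius $1$.
Suppose that $y\in\Omega$ is the center of an intersecting ball of smaller radius.
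Then $y\in\operatorname{int}(K_i+a_i)$ for $i\ge1$. Thus $f_i(y)\le f_i(k_0)$ for
all $i\ge0$, with strict inequality when $i\ge1$ and $f_i\ne0$. There is such an
index, and summation gives $0<0$. The optimal radius is therefore $1$, and (i)
holds. \h

\begin{Corollary}\label{parallel}
Let $F$ be strictly convex. Suppose that no two of the sets
$\Omega_0,\ldots,\Omega_n$ have parallel nondegenerate segments in their boundaries.
If the optimal radius is positive, there is at most one solution.
\end{Corollary}
{\bf Proof: }Suppose that condition (iii) of Theorem~\ref{criterion} holds. For
$f\ne0$ the set $(-F)^f$ has at most one point. Consequently,
\begin{equation}\label{flat}
\Omega_j\mbox{ is flat at }(w,f_j)\mbox{ for every }j\mbox{ with }f_j\ne0.
\end{equation}
There are at least two such indices, and for each of them $\Omega_j^{f_j}$ lies in
the boundary of $\Omega_j$. This contradicts the hypothesis. \h

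The hypothesis holds if all but one of the $n+1$ sets are strictly convex. Taking
$\Omega$ as the exception gives the uniqueness assertions of
\cite[Theorem~3.4]{mnv} and \cite[Corollary~3.6(ii)]{nh}.

We next show that condition (iii) is exceptional in $\R^d$, which we identify with
its dual. Call a subset of a Euclidean space \emph{$m$-thin} if it is a countable
union of sets, each of which can be covered by $O(\ve^{-m})$ balls of radius $\ve$
as $\ve\to0$. An $m$-thin set has $\sigma$-finite Hausdorff measure $\mathcal H^m$,
and smooth $m$-dimensional submanifolds are $m$-thin. Thinness is preserved by
smooth maps, and its orders add under Cartesian products. We use the following
refinement of the theorem of Ewald, Larman and Rogers \cite{elr}, due to Fu,
Pokorn\'y and Rataj \cite[Theorem~A]{fpr}.

\medskip\noindent
{\bf (F3)} For a closed convex set $K\subset\R^d$, the set $E(K)$ of orthonormal pairs
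$(w,f)$ at which $K$ is flat has $\sigma$-finite $(d-2)$-dimensional Minkowski
content. That is, it is $(d-2)$-thin.
\medskip

It is classical that, after almost every rotation, two convex bodies have no
parallel segments in parallel supporting hyperplanes; see \cite[Section~2.3]{sch}.
The proof below extends this to several sets whose normals are positively
dependent.

\begin{Theorem}\label{rotation}
Let $X=\R^d$ with $d\ge2$, and let $\kappa=d(d-1)/2$ be the dimension of the
orthogonal group ${\rm O}(d)$. There is a set $N\subset{\rm O}(d)^n$ of
$\sigma$-finite $\mathcal H^{n\kappa-1}$ measure, depending only on
$\Omega_0,\ldots,\Omega_n$, with the following property. Let
$(Q_1,\ldots,Q_n)\notin N$, let $F$ be strictly convex, and let $\lambda_i>0$ and
$a_i\in\R^d$ be arbitrary subject to
\[
\Omega\cap\bigcap_{i=1}^n(\lambda_iQ_i\Omega_i+a_i)=\emptyset .
\]
Then the problem with targets $\lambda_iQ_i\Omega_i+a_i$ has at most one solution.
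It has exactly one if one of the sets is bounded.
\end{Theorem}
{\bf Proof: }Let $J\subset\{0,\ldots,n\}$ have $m\ge2$ elements. Let $W_J$ consist of
the tuples $(w,(f_j)_{j\in J})$ with
\[
\|w\|=1,\qquad f_j\in w^\perp\setminus\{0\},\qquad\sum_{j\in J}f_j=0,\qquad
\sum_{j\in J}\|f_j\|^2=1 .
\]
This is an open subset of the unit sphere bundle of a vector bundle of rank
$(m-1)(d-1)$ over $S^{d-1}$. Its dimension is $m(d-1)-1$. Let $M_J$ be the set of
$(Q_0,\ldots,Q_n)\in{\rm O}(d)^{n+1}$ for which there are a point of $W_J$ and pairs
$\alpha_j\in E(\Omega_j)$ with
\[
Q_j\alpha_j=\beta_j:=(w,f_j/\|f_j\|)\quad\mbox{for all }j\in J .
\]
The manifold of orthonormal pairs is covered by finitely many open sets, on each of
which a pair $\alpha$ can be completed smoothly to an orthogonal matrix with first
two columns $\alpha$. For two such completions $R$ and $R'$, the equation
$Q_j\alpha_j=\beta_j$ means that
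\[
Q_j=R(\beta_j)\,S_j\,R'(\alpha_j)^{-1},
\]
where $S_j\in{\rm O}(d)$ fixes the first two coordinate vectors. These matrices $S_j$
form a group of dimension $\kappa-2d+3$. Thus $M_J$ is covered by finitely many
smooth images of sets of parameters. The parameters are the point of $W_J$, the
$\alpha_j$ and $S_j$ for $j\in J$, and the $Q_j$ for $j\notin J$. By (F3), $M_J$ is
thin of order
\[
[m(d-1)-1]+m(d-2)+m(\kappa-2d+3)+(n+1-m)\kappa=(n+1)\kappa-1 .
\]

Put $M=\bigcup_JM_J$ and $N=\{(Q_1,\ldots,Q_n):(I,Q_1,\ldots,Q_n)\in M\}$. The set $M$
is invariant under left multiplication of all entries by one orthogonal matrix.
Hence the smooth map
$(Q_0,\ldots,Q_n)\mapsto(Q_0,Q_0^{-1}Q_1,\ldots,Q_0^{-1}Q_n)$ carries $M$ onto
${\rm O}(d)\times N$. This product is therefore a countable union of sets of finite
$\mathcal H^{(n+1)\kappa-1}$ measure. By Eilenberg's inequality \cite[2.10.25]{fed},
for almost every $Q_0$ the section of each of these sets over $Q_0$ has finite
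$\mathcal H^{n\kappa-1}$ measure. Fixing one such $Q_0$ shows that $N$ has
$\sigma$-finite $\mathcal H^{n\kappa-1}$ measure.

Suppose that a problem as in the statement has two solutions. Its radius is
positive, since the sets have no common point. Apply Theorem~\ref{criterion} and
(\ref{flat}) to $\Omega,Q_1\Omega_1,\ldots,Q_n\Omega_n$. After normalizing $w$ and
$(f_j)$, we obtain $(I,Q_1,\ldots,Q_n)\in M_J$ for $J=\{j:f_j\ne0\}$. This
contradicts $(Q_1,\ldots,Q_n)\notin N$. Existence in the bounded case follows by
compactness, as in \cite[Theorem~3.1]{mnv}. \h

\begin{Example}{\rm Let $\Omega$ be a half-space of $\R^d$ and let $\Omega_1$ be a
nondegenerate segment. If $Q\Omega_1$ is parallel to the boundary of $\Omega$, every
translate of $Q\Omega_1$ that misses $\Omega$ gives a segment of solutions. Such
matrices $Q$ form a hypersurface in ${\rm O}(d)$. So the codimension in
Theorem~\ref{rotation} cannot be improved.}
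\end{Example}

\begin{Example}{\rm Let $\Omega=X=\R^2$, let the targets be strictly convex, and let $F$
be a triangle. Suppose that condition (iii) of Theorem~\ref{criterion} holds. Then
$f_0=0$, and every nonzero $f_j$ is an outer normal to a side of $-F$ parallel to
$w$. There is at most one such side, so these vectors cannot add up to zero. Hence
there is at most one solution when the radius is positive, although $F$ is not
strictly convex. For a square, uniqueness fails already for two discs
\cite[Example~3.6]{mnv}. Since a rotated disc is a translate of itself,
Theorem~\ref{rotation} does not extend to arbitrary $F$.}
\end{Example}

\section{Conclusions}

Convexity and weak closedness are needed in the smallest intersecting ball problem
only to rule out exceptional positions. For arbitrary closed sets, one of them
bounded, generic well-posedness at positive radius depends on the ball alone, and
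it is equivalent to condition (E). In separable spaces, strict convexity of the
ball confines nonuniqueness to codimension one. For convex sets the obstruction to
uniqueness is explicit, and in $\R^d$ with a strictly convex ball almost every
choice of rotations removes it.

We leave two questions open. Is the exceptional set in Theorem~\ref{existence}
$\sigma$-porous when $F$ is uniformly convex? Does Theorem~\ref{rotation} have a
Baire category analogue in infinite-dimensional Hilbert spaces?

\small
\begin{thebibliography}{99}

\bibitem{bf} Borwein, J.M., Fitzpatrick, S.: Existence of nearest points in Banach
spaces, Canad. J. Math. 41 (1989), 702--720.

\bibitem{dm} De Blasi, F.S., Myjak, J.: On a generalized best approximation problem,
J. Approx. Theory 94 (1998), 54--72.

\bibitem{elr} Ewald, G., Larman, D.G., Rogers, C.A.: The directions of the line
segments and of the $r$-dimensional balls on the boundary of a convex body in
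Euclidean space, Mathematika 17 (1970), 1--20.

\bibitem{fg} Fan, K., Glicksberg, I.: Some geometric properties of the spheres in a
normed linear space, Duke Math. J. 25 (1958), 553--568.

\bibitem{fed} Federer, H.: Geometric Measure Theory, Springer, New York (1969).

\bibitem{fpr} Fu, J.H.G., Pokorn\'y, D., Rataj, J.: Kinematic formulas for sets defined
by differences of convex functions, Adv. Math. 311 (2017), 796--832;
arXiv:1505.03388.

\bibitem{gjr} Gonz\'alez Merino, B., Jahn, T., Richter, C.: Uniqueness of circumcenters
in generalized Minkowski spaces, arXiv:1803.10702 (2018).

\bibitem{hc} Hieu, D.H., Cuong, N.D.: Norm minimisation problems involving distances
to convex sets, arXiv:2607.17276 (2026).

\bibitem{iva} Ivanov, G.E.: On well posed best approximation problems for a
nonsymmetric seminorm, J. Convex Anal. 20 (2013), 501--529.

\bibitem{kon} Konyagin, S.V.: On approximation properties of closed sets in Banach
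spaces and the characterization of strongly convex spaces, Soviet Math. Dokl. 21
(1980), 418--422.

\bibitem{lau} Lau, K.S.: Almost Chebyshev subsets in reflexive Banach spaces, Indiana
Univ. Math. J. 27 (1978), 791--795.

\bibitem{lm} Li, C., Myjak, J.: Porous sets for mutually nearest points in Banach
spaces, Opuscula Math. 28 (2008), no.~1.

\bibitem{mor} Mordukhovich, B.S.: Variational Analysis and Generalized
Differentiation, I: Basic Theory, Springer, Berlin (2006).

\bibitem{mnv} Mordukhovich, B.S., Nam, N.M., Villalobos, C.: The smallest enclosing
ball problem and the smallest intersecting ball problem: existence and uniqueness
of solutions, arXiv:1111.1280 (2011).

\bibitem{nas} Nam, N.M., An, N.T., Salinas, J.: Applications of convex analysis to the
smallest intersecting ball problem, J. Convex Anal. 19 (2012), 497--518.

\bibitem{nh} Nam, N.M., Hoang, N.: A generalized Sylvester problem and a generalized
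Fermat--Torricelli problem, arXiv:1203.3200 (2012).

\bibitem{rs} Ruess, W.M., Stegall, C.P.: Extreme points in duals of operator spaces,
Math. Ann. 261 (1982), 535--546.

\bibitem{sch} Schneider, R.: Convex Bodies: The Brunn--Minkowski Theory, 2nd ed.,
Cambridge University Press, Cambridge (2014).

\bibitem{ste} Stechkin, S.B.: Approximation properties of sets in normed linear
spaces, Rev. Math. Pures Appl. 8 (1963), 5--18.

\bibitem{syl} Sylvester, J.J.: A question in the geometry of situation, Quart. J. Pure
Appl. Math. 1 (1857), 79.

\bibitem{zaj} Zaj\'\i\v cek, L.: On the points of multivaluedness of metric projections
in separable Banach spaces, Comment. Math. Univ. Carolin. 19 (1978), 513--523.

\end{thebibliography}
\end{document}
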